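\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newtcolorbox{graybox}{enhanced,frame hidden,arc=0pt,colback=black!10}
\newcounter{alg}
\newenvironment{algbox}[1]{\refstepcounter{alg}\begin{tcolorbox}[enhanced,breakable,arc=0pt,boxrule=1pt,colback=white,colframe=black]\textbf{Algorithm \thealg.} #1\par\smallskip\hrule\medskip}{\end{tcolorbox}}

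\title{Massively Parallel Symmetry Breaking on\\ Dense Graphs with Separators:\\ MIS and Maximal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parskip}{0.4em}
In the \emph{Massively Parallel Computation} (\MPC{}) model with $O(n^\epsilon)$ space per machine, a \emph{maximal independent set} (MIS) and a \emph{maximal matching} can be found in $O(\log\log n)$ rounds on planar, minor-free and bounded treewidth graphs. The known algorithms rely on the small arboricity of these graphs. Each of these families has dense relatives, such as string graphs, induced-minor-free graphs and graphs of bounded clique-width. For those, the best bound we are aware of is the $\widetilde O(\sqrt{\log n})$ rounds available for arbitrary graphs.

We show that these dense graphs admit exponentially faster algorithms too. Our only assumption is that every induced subgraph with $h$ vertices and maximum degree $D$ has a balanced separator of size $\poly(D)\cdot h^{1-\Omega(1)}$. This holds for all of the families above and for intersection graphs of balls in any fixed dimension. Under this assumption, for any constant $\epsilon\in(0,1)$, we give randomized algorithms for both problems that take $O(\log\log n)$ rounds with $O(m+n^{1+\epsilon})$ total space, or $O(\log^2\log n)$ rounds with $\widetilde O(m+n)$ total space. No embedding, representation or decomposition of the graph is needed.

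The main tool is a form of graph exponentiation for low-degree graphs with such separators. It doubles the radius of all neighborhoods in $O(1)$ rounds without increasing the bound on their size, at the price of setting aside a small fraction of the vertices.
\end{abstract}

\clearpage

\section{Introduction}

The \emph{Massively Parallel Computation} (\MPC{}) model \cite{KSV,GSZ} describes a cluster of machines that jointly hold an input too large for any one of them. For an $n$-vertex graph, its most demanding version gives each machine only $O(n^\epsilon)$ space, where $\epsilon>0$ is an arbitrarily small constant. Maximal independent set (MIS) and maximal matching are the standard tests of how quickly symmetry can be broken in this regime. Classical parallel algorithms solve them in $O(\log n)$ rounds \cite{Luby,II}, and Ghaffari and Uitto~\cite{GU} improved this to $\widetilde O(\sqrt{\log n})$. Whether $\poly(\log\log n)$ rounds suffice on general graphs is a central question of the area (see \cite{GG}).

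Much faster algorithms are known for sparse graphs. Behnezhad, Derakhshan, Hajiaghayi and Karp~\cite{BDHK}, and independently Brandt, Fischer and Uitto~\cite{BFU}, gave degree reductions that, together with \cite{GU}, solve both problems in $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log^2\log n)$ rounds on graphs of arboricity $\alpha$. Ghaffari, Grunau and Jin~\cite{GGJ} later lowered the second term to $O(\log\log n)$. The leading examples in \cite{BDHK} are minor-free graphs, graphs of bounded genus and graphs of bounded treewidth.

These results already contain one dense case. A maximal matching of a planar graph is an MIS of its line graph, which may have arboricity $\Omega(n)$. Both a planar graph and its line graph are \emph{string graphs}, that is, intersection graphs of curves in the plane. So on planar inputs, the two problems of \cite{BDHK} are special cases of MIS on string graphs. Other special cases include choosing a maximal family of disjoint disks, of disjoint segments, or of disjoint connected subgraphs of a planar graph. A bound in terms of arboricity gives no improvement for them, because their conflict graphs can contain huge cliques. This leads to our question.

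\begin{quote}\itshape
Does fast symmetry breaking on minor-free graphs depend on their sparsity, or is it just as fast on their dense relatives?
\end{quote}

\paragraph{Parametrizing by separators.}
We show that a weak separator property can take the place of sparsity. A \emph{balanced separator} of an $h$-vertex graph is a vertex set whose removal leaves components with at most $2h/3$ vertices each.

\begin{definition}\label{def:split}
Let $k\ge 2$ be an integer. A graph is \emph{$k$-splittable} if, for every $D\ge 2$, each of its induced subgraphs with $h$ vertices and maximum degree at most $D$ has a balanced separator of size at most $D^k h^{1-1/k}$.
\end{definition}

The definition constrains only the induced subgraphs of low degree. It allows cliques and complete bipartite graphs of any size. Every class that excludes a fixed \emph{induced minor} is $k$-splittable for a constant $k$, and this covers all string graphs, all chordal graphs and all minor-free classes. The same holds for classes of bounded clique-width and for intersection graphs of balls in a fixed dimension.

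For every constant $k$, we compute an MIS and a maximal matching of a $k$-splittable graph with $m$ edges, with high probability, in $O(\log\log n)$ rounds and $O(m+n^{1+\epsilon})$ total space. With $\widetilde O(m+n)$ total space we need $O(\log^2\log n)$ rounds. To our knowledge, no $\poly(\log\log n)$ round algorithm was known for either problem on string graphs or on graphs of bounded clique-width.

\paragraph{Comparison with arboricity.}
Bounded arboricity and splittability are incomparable: bounded-degree expanders have the first property and lack the second. Minor-free classes have both. On those classes the algorithm of \cite{GGJ} remains preferable, as it achieves $O(\log\log n)$ rounds and near-linear total space at the same time. We achieve both at the same time when $m\ge n^{1+\Omega(1)}$, and we do not know whether this is possible for all splittable graphs.

The bound of $O(\log\log n)$ rounds is unlikely to be improved. Forests are splittable, and under the one-cycle versus two-cycles conjecture, component-stable algorithms need $\Omega(\log\log n)$ rounds for maximal matching on forests \cite{GKU,CDP}.

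\subsection{The \MPC{} Model}

The vertices and edges of the input graph $G$ are initially spread arbitrarily over the machines. Each machine has $O(n^\epsilon)$ words of $O(\log n)$ bits. In a round, every machine computes on its own data and then exchanges messages with other machines, sending and receiving $O(n^\epsilon)$ words. The \emph{total space} is the combined space of all machines. Local computation is not charged, although ours can be made polynomial (Remark~\ref{rem:polytime}).

Throughout, $k$ and $\epsilon$ are constants known to the algorithm, hidden constants may depend on them, and $n$ is sufficiently large. Logarithms are in base $2$, and $\widetilde O$ hides a factor of $\poly\log n$. \emph{With high probability} means with probability at least $1-n^{-c}$ for any prescribed constant $c$. We describe random choices using real numbers. Making them with $O(\log n)$ bits of precision adds only an inverse polynomial to the failure probability.

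\subsection{Further Related Work}

\paragraph{Subsampling.}
Brandt, Fischer and Uitto~\cite{BFUtrees} find an MIS of a tree by repeatedly taking a random sample that falls apart into small components. As pointed out in \cite{BDHK}, this property of samples fails already for arboricity $2$. We also work on samples, but we do not need them to fall apart. We cut them ourselves, and only enough to make neighborhoods of polylogarithmic radius small.

\paragraph{\local{} algorithms.}
The algorithms of \cite{BDHK,GGJ} compress a constant-round \local{} degree reduction step of Barenboim, Elkin, Pettie and Schneider~\cite{BEPS}, whose analysis uses small arboricity. On general graphs, MIS requires $\Omega(\log n/\log\log n)$ rounds of randomized \local{} \cite{KS}. We do not need a sublogarithmic \local{} algorithm, since the process we compress is the ordinary random greedy algorithm.

\paragraph{Graph exponentiation.}
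Collecting neighborhoods by repeated doubling goes back to Lenzen and Wattenhofer~\cite{LW}. Versions that explore only part of each neighborhood have been designed for forests \cite{Balliu} and for low out-degree orientations \cite{GG}. In our version, all neighborhoods are pruned by deleting one common set of vertices. Any \local{} algorithm can therefore be simulated exactly on the graph that is left.

\paragraph{Separators.}
Holm and T\v{e}tek~\cite{HT} use separators in \MPC{} for planar graphs that come with an embedding. Partition oracles \cite{HKNO} locate decompositions into small components in bounded-degree graphs by local exploration, with the aim of making few queries. Separator conditions for dense classes, in the spirit of Definition~\ref{def:split}, are studied in structural graph theory and in sequential algorithms \cite{Lee,KL,Munaro,BC}.

\section{Technical Overview}

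We first state the result in full and then describe the ideas behind it.

\begin{graybox}
\begin{theorem}\label{thm:main}
Fix an integer $k\ge2$ and a constant $\epsilon\in(0,1)$. Given a $k$-splittable graph with $n$ vertices and $m$ edges, an MIS and a maximal matching can be computed with high probability in \MPC{}, with $O(n^\epsilon)$ space per machine,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item in $O(\log\log n)$ rounds and $O(m+n^{1+\epsilon})$ total space, or
\item in $O(\log^2\log n)$ rounds and $\widetilde O(m+n)$ total space.
\end{enumerate}
\end{theorem}
\end{graybox}

The next proposition lists classes to which the theorem applies. It follows from known separator theorems, and we defer its proof to Section~\ref{sec:classes}.

\begin{proposition}\label{prop:classes}
For each of the following classes there is a constant $k$ such that all of its members are $k$-splittable.
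\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The graphs that exclude a fixed graph as an induced minor. This covers string graphs, chordal graphs, and the line graphs and all powers of the graphs in a minor-free class.
\item The intersection graphs of balls of arbitrary radii in $\mathbb R^d$, for fixed $d$.
\item The graphs of clique-width at most $w$, for fixed $w$.
\end{enumerate}
\end{proposition}

\begin{remark}
The algorithms receive only the vertices and edges of the graph. If $m\ge n^{1+\Omega(1)}$, then part (a), applied with a small enough $\epsilon$, uses $O(m)$ total space. The endpoints of the matching give a $2$-approximate minimum vertex cover within the same bounds.
\end{remark}

Suppose first that the maximum degree is a tiny power of $n$. Recursive separation shows that one can delete an $n^{-\Omega(1)}$ fraction of the vertices so that every component fits on a machine. If we had these components, we could solve each of them locally and then recurse on the deleted vertices, finishing after $O(1)$ levels. Turning this into an algorithm meets two barriers.

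\begin{description}
\item[Coordination barrier.] The separators are not given, and the components may have polynomial diameter. A machine can find a separator of the part of the graph that it sees. But different machines see overlapping parts and choose unrelated separators, whose union may be the whole graph.
\item[Degree barrier.] When the degrees are large, Definition~\ref{def:split} promises no useful separator at all.
\end{description}

\paragraph{Pruning while doubling.}
To simulate $t$ rounds of a \local{} algorithm, it is enough that the balls of radius $t$ are small. We maintain the invariant that every ball of radius $r$ has at most $B$ vertices, and double $r$ while keeping $B$ fixed. Balls of radius $2r$ have at most $B^2$ vertices, so we can collect them. We then merge them into clusters, so that each ball lies inside a cluster and the average vertex lies in only $B^{\delta}$ clusters, for a small constant $\delta$. Each cluster is cut into pieces of size at most $B$, independently of the others. Because the overlap is small, so is the union of all the cuts. Every remaining ball of radius $2r$ is a connected subset of one cluster, and hence has at most $B$ vertices.

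The heart of the paper is that the merging takes only $O(1)$ rounds. We sample some clusters as centers. Every other cluster picks a random element of its own and joins a center that contains this element, if there is one. A cluster that finds no center is likely to overlap little with the others, and is output as it is. For the analysis we fix a partition of the graph into small components, which the algorithm never sees. We show that the disagreement between the clusters and this partition at most triples in each step, in expectation, whereas the number of active clusters drops by a polynomial factor.

\paragraph{Handling large degrees.}
We apply the above to random \emph{induced} subgraphs of low degree. Sampling edges would not work, even for matching, since a random sparse subgraph of a clique is an expander. On the sample we run the random greedy algorithm, which has two useful properties. Its solution on the sample removes most edges of the whole graph, and the solution changes little when we prune a few vertices. Treating all degree scales together, we obtain a phase of $O(\log\log n)$ rounds that uses $\poly(K)$ extra space per vertex and divides the expected number of edges by $K^{1/4}$.

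With $K=n^{\Omega(1)}$, a constant number of phases proves part (a). For part (b) we start with $K=\log n$ and spend the space freed by each phase on a larger $K$, as is done with the capacities in \cite{BDHK}.

\section{Basic Tools}

A \emph{partial solution} is an independent set or a matching, depending on the problem. To \emph{commit} an independent set $I$ is to add it to the output and remove its closed neighborhood $N[I]$. To commit a matching is to add it to the output and remove its endpoints. In both cases the \emph{remaining} graph is an induced subgraph of $G$. Once it has no edges, the committed matching is maximal, and the committed independent set together with all remaining vertices is an MIS.

We write $e(H)$ for the number of edges of $H$. The \emph{$r$-ball} of a vertex is the set of vertices at distance at most $r$ from it.

\subsection{Sorting and Aggregation}\label{sec:sorting}

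Sorting and prefix sums on $\poly(n)$ records take $O(1)$ rounds and linear total space \cite{GSZ}. We use the following standard consequences. In $O(1)$ rounds we can remove duplicates, and compute a sum, a minimum or a uniformly random record for every key. We can deliver a copy of the list stored under a key to every record that requests it. We can also place each of several lists on a single machine, provided that each has size $O(n^\epsilon)$. The total space is linear in the size of the input and the output.

\subsection{From Separators to Small Components}

\begin{definition}
Let $Q\ge2$. A graph $F$ is \emph{$Q$-brittle} if its maximum degree is at most $Q-1$ and, for every $U\subseteq V(F)$ and every $b\ge1$, there is a set $S\subseteq U$ with $|S|\le Q\,b^{-1/k}\,|U|$ such that each component of $F[U\setminus S]$ has at most $b$ vertices.
\end{definition}

Induced subgraphs of a $Q$-brittle graph are $Q$-brittle. The next lemma is the classical argument of Lipton and Tarjan~\cite{LT}.

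\begin{lemma}\label{lem:brittle}
Let $F$ be a disjoint union of induced subgraphs of a $k$-splittable graph, with maximum degree at most $D$, where $D\ge2$. Then $F$ is $Q$-brittle for every $Q\ge 3kD^k$.
\end{lemma}

\begin{proof}
The degree condition is immediate. Starting from $F[U]$, repeatedly take a component with $h>b$ vertices and delete a balanced separator of it of size at most $D^kh^{1-1/k}$. Charge $D^kh^{-1/k}$ to each vertex of the component, which pays for the separator. The components in which a given vertex is charged, listed from last to first, have sizes at least $b,\ (3/2)b,\ (3/2)^2b,\dots$. Since $(2/3)^{1/k}\le 1-1/(3k)$, the total charge of this vertex is at most
\[
D^kb^{-1/k}\sum_{j\ge0}(2/3)^{j/k}\le 3kD^kb^{-1/k}.\qedhere
\]
\end{proof}

\subsection{Random Greedy}

Given an order of the vertices (or edges), the \emph{greedy} MIS (or matching) scans them in this order and takes each one that has no conflict with those already taken. The \emph{parallel greedy process} computes the same solution in steps. Each step commits every remaining vertex (or edge) that precedes all remaining ones in conflict with it. Whether a vertex $v$, or an edge at $v$, is committed in the first $T$ steps is determined by the ordered subgraph induced by the $(2T+2)$-ball of $v$. We use two published results.

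\begin{lemma}[Blelloch, Fineman and Shun~\cite{BFS}]\label{lem:depth}
There is $T=O(\log^2n)$ such that on any graph with at most $n$ vertices, under a uniformly random order, the parallel greedy process for MIS or for matching ends within $T$ steps with probability at least $1-1/n$.
\end{lemma}

\begin{lemma}[Censor-Hillel, Haramaty and Karnin~\cite{CHK}]\label{lem:mis-stable}
Let $F$ be a graph and let $Z\subseteq V(F)$ be fixed. Under a uniformly random order of $V(F)$, the greedy MIS of $F$ and the greedy MIS of $F-Z$ differ in at most $2|Z|$ vertices in expectation.
\end{lemma}

Theorem~1 of \cite{CHK} shows that deleting one vertex changes the status of at most one other vertex in expectation. The form above follows by deleting the vertices of $Z$ one at a time.

For matchings, a similar statement holds for every order. It is also used in \cite{BHH}, and we include the short proof. Given an order of the edges, let $R(F)$ be the set of vertices that the greedy matching of $F$ leaves unmatched.

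\begin{lemma}\label{lem:mm-stable}
For every order and every $z\in V(F)$, the sets $R(F)$ and $R(F-z)$ differ in exactly one vertex. In particular, if $z\in R(F)$ then $R(F-z)=R(F)\setminus\{z\}$.
\end{lemma}

\begin{proof}
View the run on $F-z$ as a run on $F$ in which $z$ is unavailable from the start. We show that the sets of available vertices in the two runs always differ in exactly one vertex. Suppose that they are $P$ and $P\cup\{x\}$, in either order. An edge that avoids $x$ is treated identically by both runs. An edge $xy$ with $y\notin P$ is rejected by both. An edge $xy$ with $y\in P$ is taken by just one run, after which the two sets are $P$ and $P\setminus\{y\}$.
\end{proof}

\section{Pruned Exponential Growth}

This section overcomes the coordination barrier. For the rest of the paper, fix the constant
\[
\ell:=k(12k+2).
\]

\begin{lemma}\label{lem:prune}
Let $F$ be a $Q$-brittle graph with $h\le n$ vertices, where $Q^{\ell+1}\le n^\epsilon$, and let $t\ge2$. Given $F$, $Q$ and $t$, we can compute a random set $Z\subseteq V(F)$ in $O(\log t)$ rounds, with $O(n^\epsilon)$ space per machine and $O(hQ^{6k+1})$ total space, such that:
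\begin{enumerate}[itemsep=0pt]
\item $\E|Z|=O(h\log t/Q)$;
\item every $t$-ball of $F-Z$ has at most $Q^{3k}$ vertices, and the subgraph it induces is stored on one machine.
\end{enumerate}
The second property and the bounds on rounds and space hold for every outcome of the random choices.
\end{lemma}

Neither the size of the balls nor the space depends on $t$. We first describe the merging procedure, which works on an arbitrary family of sets, and then use it to prove the lemma.

\subsection{Merging Overlapping Sets}

Let $V$ be a set of $h$ elements, and suppose that we are given a nonempty set $A_v\subseteq V$ for each $v\in V$. We want clusters of small total size such that each $A_v$ lies inside one of them. For balls, this is a sparse cover in the sense of Awerbuch and Peleg~\cite{AP}, except that we must control the size of a cluster instead of its radius. Our procedure samples centers level by level, as in the spanner algorithm of Baswana and Sen~\cite{BS}. Its analysis depends on each cluster looking for a center through one uniformly random element.

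\begin{algbox}{Merging, with a parameter $\beta\ge2$.}\label{alg:merge}
Start with one active cluster $A_v$, named $v$, for each $v\in V$. Repeat the following $\ell$ times.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Each active cluster $C$ draws a uniform rank in $[0,1]$ and, independently, a uniform element $u_C\in C$. It is a \emph{center} if its rank is at most $1/\beta$.
\item For each element $u$ of an active cluster, let $P(u)$ be the active cluster of smallest rank that contains $u$.
\item Let $C$ be an active cluster that is not a center. If $P(u_C)$ is a center, then $C$ is \emph{absorbed} by it. Otherwise $C$ \emph{retires}.
\item Each center keeps its name and is replaced by its union with the clusters it absorbed. The absorbed clusters disappear, and only the centers stay active.
\end{enumerate}
Output the family $\mathcal C$ of all retired clusters and all clusters that are still active.
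\end{algbox}

\begin{lemma}\label{lem:merge}
Algorithm~\ref{alg:merge} takes $O(\ell)$ rounds and $O(\sum_v|A_v|)$ total space. Every $A_v$ is contained in a member of $\mathcal C$, and $\sum_{C\in\mathcal C}|C|\le\sum_v|A_v|$.

Moreover, fix any partition of $V$ into parts of size at most $b:=\beta^\ell$. Let $f$ be the number of pairs $(v,u)$ such that $u\in A_v$ and $u,v$ lie in different parts. Then
\begin{align}
\E\sum_{C\in\mathcal C}|C|&\le(\ell\beta+1)h+3^\ell f,\label{eq:total}\\
\E\sum_{C\in\mathcal C:\ |C|>2b}|C|&\le 2\cdot3^\ell f.\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Store the clusters as records of the form (name, element). An iteration consists of $O(1)$ operations from Section~\ref{sec:sorting}, and it does not increase the number of records. No cluster has to fit on one machine. A cluster disappears only by becoming a subset of another, which gives the covering property.

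The \emph{home} of a cluster is the part that contains its name. An element of a cluster is \emph{foreign} to it if the element lies outside its home. Let $\Phi_i$ be the number of pairs $(C,u)$ after $i$ iterations such that $C$ is active or retired and $u\in C$ is foreign to $C$. Thus $\Phi_0=f$.

Condition on the state after $i$ iterations and consider the next one. For an element $u$, let $\mu(u)$ be the number of active clusters that contain $u$, and let $\varphi(u)$ be the number of those to which it is foreign. The sums below range over the active clusters $C$ and the elements $u$ with $\mu(u)\ge1$.

\medskip\noindent\emph{Retired clusters have small total size.}
A cluster $C$ retires only if no center contains $u_C$. The element $u_C$ is independent of the ranks. So the expected total size of the clusters that retire in this iteration is at most
\begin{equation}\label{eq:retire}
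\sum_C|C|\cdot\frac1{|C|}\sum_{u\in C}(1-1/\beta)^{\mu(u)}
\le\sum_u\mu(u)\,e^{-\mu(u)/\beta}\le\beta h.
\end{equation}

\noindent\emph{The potential at most triples.}
Call $C$ \emph{misled} if $u_C$ is foreign to $C$ or to $P(u_C)$. If $C$ is absorbed and is not misled, then $C$ and its center have the same home, and the absorption does not increase the potential. If $C$ is absorbed and misled, the potential increases by at most $|C|$. For each $u$, the cluster $P(u)$ is uniform among the $\mu(u)$ active clusters that contain $u$, and it is independent of $u_C$. Therefore the expected increase is at most
\[
\sum_C|C|\cdot\frac1{|C|}\sum_{u\in C}\Big(\mathbf 1[u\text{ is foreign to }C]+\frac{\varphi(u)}{\mu(u)}\Big)
=2\sum_u\varphi(u)\le2\Phi_i.
\]
Removing the conditioning and iterating gives $\E\,\Phi_\ell\le3^\ell f$.

\medskip
A cluster stays active in an iteration with probability $1/\beta$, so the expected number of active clusters at the end is $h/\beta^\ell=h/b$. Each of them has at most $b$ elements in its home. Their expected total size is therefore at most $h+3^\ell f$. Adding \eqref{eq:retire} for each of the $\ell$ iterations gives \eqref{eq:total}. Finally, in a cluster with more than $2b$ elements, more than half of the elements are foreign. Such clusters have total size at most $2\Phi_\ell$, which gives \eqref{eq:large}.
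\end{proof}

\subsection{Doubling the Radius}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $B:=Q^{3k}$ and $b:=Q^\ell$. We maintain an induced subgraph $F'$ of $F$ and a radius $r$, such that every $r$-ball of $F'$ has at most $B$ vertices and the subgraph it induces is stored on one machine. Initially $F'=F$ and $r=1$, and each ball has at most $Q$ vertices. We run the following step $\lceil\log t\rceil$ times, and let $Z$ be the set of all deleted vertices.

\begin{algbox}{One doubling step.}\label{alg:double}
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item For each $v\in V(F')$, compute its $2r$-ball $A_v$ as the union of the $r$-balls of the vertices in its $r$-ball. Store $F'[A_v]$ on one machine.
\item Run Algorithm~\ref{alg:merge} on the sets $A_v$ with $\beta=Q$, obtaining $\mathcal C$.
\item For each $C\in\mathcal C$ with $|C|\le2b$, gather $F'[C]$ on one machine. Find a smallest set $S_C\subseteq C$ such that each component of $F'[C\setminus S_C]$ has at most $B$ vertices. For each larger cluster, let $S_C:=C$.
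\item Delete $\bigcup_CS_C$ from $F'$. For each vertex $v$ that is left, compute its new $2r$-ball from $F'[A_v]$. Replace $r$ by $2r$.
\end{enumerate}
\end{algbox}

\noindent\emph{The invariant.}
Let $v$ be a vertex that is not deleted, and choose $C\in\mathcal C$ with $A_v\subseteq C$. The new $2r$-ball of $v$ induces a connected subgraph, lies in $A_v$, and avoids $S_C$. It is therefore contained in one component of $F'[C\setminus S_C]$, and has at most $B$ vertices. At the end $r\ge t$, which gives the second property.

\medskip\noindent\emph{The number of deleted vertices.}
Condition on the graph $F'$ at the start of a step. Since $F'$ is $Q$-brittle, there is a set $S^*$ with
\[
|S^*|\le Q\,b^{-1/k}\,h=h\,Q^{-12k-1}
\]
such that each component of $F'-S^*$ has at most $b$ vertices. Partition $V(F')$ into these components and the singletons of $S^*$. This partition is used only in the analysis.

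Suppose that $u\in A_v$ and that $u,v$ lie in different parts. Then a shortest path between them contains a vertex $s\in S^*$, and so $u,v\in A_s$. Since $|A_s|\le B^2$, the number of such pairs is
\[
f\le|S^*|\,B^4=|S^*|\,Q^{12k}\le h/Q.
\]
For a cluster with $|C|\le 2b$, brittleness gives $|S_C|\le QB^{-1/k}|C|=|C|/Q^2$. By Lemma~\ref{lem:merge}, the expected number of vertices deleted in the step is at most
\[
\frac{(\ell Q+1)h+3^\ell h/Q}{Q^2}+\frac{2\cdot3^\ell h}{Q}=O(h/Q).
\]
Summing over the steps gives the first property.

\medskip\noindent\emph{Rounds and space.}
Each $A_v$ has at most $B^2$ entries, even before duplicates are removed. With the adjacency lists of its vertices it occupies $O(B^2Q)=O(Q^{6k+1})$ words. The clusters have no more entries in total than the sets $A_v$, so the total space is $O(hQ^{6k+1})$. A gathered cluster occupies $O(bQ)=O(Q^{\ell+1})$ words. Hence each ball and each gathered cluster fits on a machine. Since $\ell$ is constant, a step takes $O(1)$ rounds.
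\end{proof}

\section{Fast \MPC{} Algorithms for Splittable Graphs}

In this section $G$ is a $k$-splittable graph with $n$ vertices. Section~\ref{sec:window} shows how to remove most edges at a single degree scale, and Section~\ref{sec:phase} combines all scales into one phase. Sections~\ref{sec:parta} and~\ref{sec:partb} prove the two parts of Theorem~\ref{thm:main}.

\subsection{A Single Degree Scale}\label{sec:window}

Let $W\subseteq V(G)$, and let $\Delta\ge1$ be an upper bound on the maximum degree of $G[W]$. In this subsection, all neighborhoods are taken in $G[W]$. Let $L$ satisfy
\begin{equation}\label{eq:L}
L\ge\log^2n\qquad\text{and}\qquad L^{(k+1)(\ell+1)}\le n^\epsilon,
\end{equation}
and let $T$ be as in Lemma~\ref{lem:depth}.

\begin{algbox}{Sample, prune, and run greedy on $G[W]$.}\label{alg:window}
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item \textbf{For MIS:} Sample each vertex of $W$ independently with probability $p:=\min\{1,L/\Delta\}$. Let $F$ be the subgraph induced by the sample.

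\textbf{For matching:} Give each vertex of $W$ an independent uniform label in $\{1,\dots,q\}$, where $q:=\lceil\Delta/L\rceil$. Let $F$ have vertex set $W$ and contain the edges of $G[W]$ whose endpoints have equal labels.
\item If $F$ has a vertex of degree more than $2L$, return the empty solution.
\item Apply Lemma~\ref{lem:prune} to $F$ with $Q:=L^{k+1}$ and $t:=2T+2$, obtaining $Z$.
\item Draw a fresh uniformly random order of the vertices (or edges) of $G[W]$, by means of random ranks. Using the stored balls, simulate $T$ steps of the parallel greedy process on $F-Z$. Return the vertices (or edges) that it commits.
\end{enumerate}
\end{algbox}

\begin{lemma}\label{lem:window}
Algorithm~\ref{alg:window} takes $O(\log\log n)$ rounds, with $O(n^\epsilon)$ space per machine and $O\big(e(G[W])+|W|L^{(k+1)(6k+1)}\big)$ total space. It always returns a partial solution of $G[W]$. The expected number of edges of $G[W]$ that remain after committing this solution is $O(|W|\Delta L^{-1/3})$.
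\end{lemma}

We compare the output with the \emph{ideal solution}, which is the greedy solution of the unpruned graph $F$ under the same order. For MIS, its analysis is a well-known sparsification argument (see \cite{BFS,GGKMR}).

\begin{lemma}\label{lem:ideal-mis}
For every fixed order, the ideal independent set leaves at most $|W|\Delta/L$ edges of $G[W]$ in expectation.
\end{lemma}

\begin{proof}
Scan $W$ in the given order. Toss the sampling coin of a vertex only if it has no neighbor in the independent set when its turn comes, and add it to the set if the coin succeeds. This produces the ideal solution.

Suppose that a vertex $w$ remains and has at least $x$ remaining neighbors. The coin of each of these neighbors was tossed, and no tossed coin of any neighbor of $w$ succeeded. So the first $x$ coins tossed among the neighbors of $w$ all failed, which has probability at most $(1-p)^x$. The expected number of remaining edges at $w$ is thus at most $\sum_{x\ge1}(1-p)^x=(1-p)/p\le\Delta/L$.
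\end{proof}

Random vertex partitions were introduced for matching by Czumaj et al.~\cite{CLMMOS}. The idea of running greedy on the parts and analyzing it with the Efron--Stein inequality is due to Behnezhad, Hajiaghayi and Harris~\cite{BHH}. We need a different range of parameters, so we give a complete proof.

\begin{lemma}\label{lem:ideal-mm}
For every fixed order, the ideal matching leaves at most $2|W|\Delta L^{-1/3}$ edges of $G[W]$ in expectation.
\end{lemma}

\begin{proof}
If $q=1$, the ideal matching is maximal in $G[W]$. Assume that $q\ge2$, so that $\lambda:=\Delta/q\ge L/2$. Let $X$ be the set of vertices with label $1$. It contains each vertex independently with probability $1/q$. For every $v\in W$, define
\[
Y_v(X):=|N(v)\cap R(G[X])|,\qquad y_v:=\E\,Y_v(X).
\]
For a function of independent indicators with mean $1/q$, the Efron--Stein inequality \cite{Steele} reads
\[
\Var Y_v\le\frac1q\Big(1-\frac1q\Big)\sum_{w\in W}\E\Big[\big(Y_v(X\cup\{w\})-Y_v(X\setminus\{w\})\big)^2\Big].
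\]
Fix $w$ and $X$. By Lemma~\ref{lem:mm-stable}, the sets $R(G[X\cup\{w\}])$ and $R(G[X\setminus\{w\}])$ differ in one vertex. The squared difference above is $1$ if $v$ is a neighbor of that vertex, and $0$ otherwise. Summing over $v$ gives
\begin{equation}\label{eq:var}
\sum_{v\in W}\Var Y_v\le|W|\Delta/q=|W|\lambda.
\end{equation}

Let $\rho_v$ be the expected number of remaining edges at $v$. We bound it in two ways. First, by symmetry between the labels, the expected number of unmatched neighbors of $v$ is $qy_v$. Hence $\rho_v\le qy_v$.

Second, the set of vertices that share the label of $v$ is distributed as $X\cup\{v\}$. So $v$ is unmatched with probability $\Pr[v\in R(G[X\cup\{v\}])]$. On this event, $R(G[X\cup\{v\}])$ contains no neighbor of $v$, because the greedy matching is maximal. It also contains $R(G[X])$, by Lemma~\ref{lem:mm-stable}. The event therefore implies $Y_v(X)=0$. When $y_v>0$, Chebyshev's inequality gives $\rho_v\le\Delta\Var Y_v/y_v^2$.

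Use the first bound when $y_v\le\lambda^{2/3}$, and the second otherwise. By \eqref{eq:var},
\[
\sum_{v\in W}\rho_v\le|W|\,q\,\lambda^{2/3}+\frac{\Delta\cdot|W|\lambda}{\lambda^{4/3}}=2|W|\Delta\lambda^{-1/3}.
\]
This sum counts each remaining edge twice, and $\lambda\ge L/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
For both problems, $F$ is a disjoint union of induced subgraphs of $G$. If it passes step (2), then it is $Q$-brittle by Lemma~\ref{lem:brittle}, since $Q=L^{k+1}\ge3k(2L)^k$ for large $n$. The bounds on rounds and space follow from Lemma~\ref{lem:prune} and \eqref{eq:L}. The output is a subset of the greedy solution of $F-Z$, so it is a partial solution of $G[W]$.

Given that a vertex is sampled, or given its label, its degree in $F$ is a sum of independent indicators with mean at most $L$. By the Chernoff bound, step (2) returns the empty solution with probability at most $ne^{-L/3}\le1/n$. In that case define $Z:=\emptyset$. The order is independent of $F$ and $Z$, so by Lemma~\ref{lem:depth} the process in step (4) is unfinished with probability at most $1/n$. These two events add at most $2|W|\Delta/n=O(|W|\Delta/L)$ to the expected number of remaining edges. We may therefore analyze the complete greedy solution of $F-Z$.

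By Lemmas~\ref{lem:ideal-mis} and~\ref{lem:ideal-mm}, it is enough to bound the number of \emph{extra} edges, which remain under this solution but not under the ideal one. We use $Q\ge L^3$ and $\log t\le L$.

For MIS, let $I^*$ be the ideal solution and let $I$ be the greedy MIS of $F-Z$. Every extra edge has an endpoint in $N[I^*\setminus I]$, so there are at most $2\Delta^2|I^*\setminus I|$ of them. Conditioning on $F$ and $Z$ and applying Lemma~\ref{lem:mis-stable} gives $\E|I^*\setminus I|\le2\,\E|Z|$. By Lemma~\ref{lem:prune}, $\E|Z|=O(p|W|\log t/Q)$. As $p\Delta\le L$, the expected number of extra edges is
\[
O(\Delta^2p|W|\log t/Q)=O(|W|\Delta/L).
\]

For matching, $R(F-Z)$ and $R(F)$ differ in at most $|Z|$ vertices, by Lemma~\ref{lem:mm-stable}. Counting $Z$ itself, at most $2|Z|$ vertices are matched by the ideal solution and not by ours. The expected number of extra edges is at most $2\Delta\,\E|Z|=O(|W|\Delta\log t/Q)=O(|W|\Delta/L)$.
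\end{proof}

\begin{remark}\label{rem:polytime}
The only local computation that may take superpolynomial time is finding $S_C$ in Algorithm~\ref{alg:double}, and it can be avoided. Given a graph with a balanced separator of size $s$, one can find in polynomial time $O(s\log n)$ vertices whose removal leaves components with at most $3/4$ of the vertices \cite{FHL}. With these separators, the proof of Lemma~\ref{lem:brittle} finds a valid set $S_C$ of size $O((2L)^k\log n)\cdot B^{-1/k}|C|$. Since $L\ge\log^2n$, this is at most $QB^{-1/k}|C|$, which is the only bound on $|S_C|$ that we use.
\end{remark}

\subsection{An Edge Reduction Lemma}\label{sec:phase}

Lemma~\ref{lem:window} is useful when the number of edges is comparable to $|W|\Delta$. We now remove this restriction. Let $\gamma:=9(k+1)(\ell+1)$.

\begin{lemma}\label{lem:phase}
Let $H$ be an induced subgraph of $G$ without isolated vertices, and let $\log n\le K\le n^{\epsilon/\gamma}$. In $O(\log\log n)$ rounds, with $O(n^\epsilon)$ space per machine and $O(e(H)+|V(H)|K^\gamma)$ total space, we can compute a partial solution of $H$ that leaves at most $e(H)K^{-1/4}$ edges in expectation.
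\end{lemma}

Let $d(v)$ be the degree of $v$ in $H$. These values stay fixed while vertices are removed. Put $\theta:=K^{-1/3}$ and $L:=K^9$, so that \eqref{eq:L} holds. For $i\ge0$, define the \emph{window}
\[
W_i:=\{v\in V(H):K^i\le d(v)<K^{i+2}\},\qquad \Delta_i:=K^{i+2}.
\]
An edge is \emph{skew} if the degrees of its endpoints differ by a factor of more than $K$. The first step below removes most skew edges. It is a version of the classical marking and proposal steps \cite{Luby,II,BEPS} in which vertices are rarely active. The second step removes most of the other edges.

\begin{algbox}{One phase.}\label{alg:phase}
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item \textbf{For MIS:} Mark each vertex $u$ independently with probability $\theta/d(u)$. Commit every marked $u$ that has no marked neighbor $x$ with $d(x)\ge d(u)$.

\textbf{For matching:} Each vertex independently becomes a proposer with probability $\theta$, and if so proposes to a uniformly random neighbor. Each vertex that is not a proposer and receives a proposal accepts one. Commit the accepted edges.
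\item For $j=0,1,\dots,9$, perform a \emph{pass} on the remaining vertices of all windows $W_i$ with $i\equiv j\pmod{10}$, in parallel.

\textbf{For MIS:} Sample each remaining vertex of $W_i$ independently with probability $\min\{1,L/\Delta_i\}$. A remaining vertex of $W_i$ is \emph{blocked} if it has a sampled neighbor in a window $W_{i'}$ of this pass with $i'>i$.

\textbf{For matching:} No vertex is blocked.

Let $W_i'$ be the set of remaining vertices of $W_i$ that are not blocked. Run Algorithm~\ref{alg:window} on $W_i'$ with parameters $\Delta_i$ and $L$. For MIS, use the sample just drawn, restricted to $W_i'$. Commit the union of the returned solutions.
\end{enumerate}
\end{algbox}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Step (1) commits an independent set or a matching. The windows of one pass are disjoint, so the union of their matchings is a matching. The union of their independent sets is independent, because an edge between two of these sets would block its endpoint in the lower window. The bounds on rounds and space follow from Lemma~\ref{lem:window}, since $L^{(k+1)(6k+1)}\le K^\gamma$.

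\medskip\noindent\emph{Skew edges.}
Assign each skew edge to its endpoint of larger degree. Call $w$ \emph{popular} if at least $\theta d(w)$ edges are assigned to it. A neighbor $u$ of $w$ is marked, or proposes to $w$, with probability $\theta/d(u)$, independently of the other neighbors. For a popular $w$,
\[
\sum_{u\in N(w)}\frac\theta{d(u)}\ge\theta d(w)\cdot\frac{\theta K}{d(w)}=\frac1\theta.
\]
So the probability that no neighbor is marked, or that none proposes to $w$, is at most $e^{-1/\theta}\le\theta$.

For matching, a vertex that receives a proposal is matched unless it is a proposer, which has probability $\theta$. For MIS, order the neighbors of $w$ arbitrarily and condition on $u$ being the first marked one. Every other vertex $x$ is then marked with probability at most $\theta/d(x)$. Hence $u$ fails to be committed with probability at most $d(u)\cdot\theta/d(u)=\theta$.

For both problems, a popular vertex therefore remains with probability at most $2\theta$. Any other vertex $w$ is assigned fewer than $\theta d(w)$ edges. The expected number of remaining skew edges is thus at most $\sum_w2\theta d(w)=4\theta\,e(H)$.

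\medskip\noindent\emph{Other edges.}
Suppose that $uv$ is an edge with $d(u)\le d(v)\le Kd(u)$. Both endpoints lie in the window $W_i$ for which $K^i\le d(u)<K^{i+1}$. If this edge remains at the end, then one of two things happened in the pass of $W_i$. Either an endpoint was blocked, or $uv$ is an edge of $G[W_i']$ left by the solution returned for $W_i'$.

A vertex of $W_i$ has fewer than $K^{i+2}$ neighbors. A neighbor in a higher window of the same pass is sampled with probability at most $L/\Delta_{i+10}=K^{-i-3}$. So the vertex is blocked with probability at most $1/K$. Over the ten passes, the expected number of edges with a blocked endpoint is at most $20\,e(H)/K$.

Now condition on everything before the pass and on the samples in the windows above $W_i$. This determines $W_i'$ and reveals nothing about the sample in $W_i$. Lemma~\ref{lem:window} therefore applies, and the solution for $W_i'$ leaves $O(|W_i|\Delta_iK^{-3})$ edges of $G[W_i']$ in expectation. Each vertex $v$ lies in at most two windows, and for each of them $\Delta_i\le K^2d(v)$. Hence $\sum_i|W_i|\Delta_i\le4K^2e(H)$, and all windows together leave $O(e(H)/K)$ edges in expectation.

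\medskip
In total, $O(e(H)K^{-1/3})$ edges remain in expectation. Since $K\ge\log n$ and $n$ is large, this is at most $e(H)K^{-1/4}$.
\end{proof}

\subsection{The Algorithm with $O(\log\log n)$ Rounds}\label{sec:parta}

Both of our algorithms repeatedly apply Lemma~\ref{lem:phase} to the remaining graph, ignoring its isolated vertices, and commit the result. They stop when no edge remains, and differ mainly in the choice of $K$. Let $n^{-c}$ be the desired failure probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use $K=n^{\epsilon/\gamma}$ in every phase. The total space is $O(m+nK^\gamma)=O(m+n^{1+\epsilon})$. After $J:=\lceil4\gamma(c+2)/\epsilon\rceil$ phases, the expected number of remaining edges is at most $n^2K^{-J/4}\le n^{-c}$. By Markov's inequality, no edge remains with probability at least $1-n^{-c}$. Since $J$ is constant, the number of rounds is $O(\log\log n)$.
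\end{proof}

\subsection{The Algorithm with Near-Linear Total Space}\label{sec:partb}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $M:=m\log^\gamma n$. For a phase that starts with the graph $H$, put
\[
x:=M/e(H),\qquad K:=\min\{x,n^\epsilon\}^{1/\gamma}.
\]
Then $\log n\le K\le n^{\epsilon/\gamma}$. As $H$ has no isolated vertices, $|V(H)|\le2e(H)$, and Lemma~\ref{lem:phase} uses $O(e(H)\cdot x)=O(M)$ total space. Run $\lceil(c+1)\log n\rceil$ independent copies of the phase in parallel, and commit the solution that leaves the fewest edges. The total space is $O(n+M\log n)=\widetilde O(m+n)$.

By Markov's inequality, each copy leaves at most $2e(H)K^{-1/4}\le e(H)K^{-1/5}$ edges with probability at least $1/2$. So with probability at least $1-n^{-c-1}$, the phase divides the number of edges by at least $K^{1/5}$. Call such a phase successful.

While $x\le n^\epsilon$, a successful phase either removes all edges or replaces $x$ by at least $x^{1+1/(5\gamma)}$. This can happen only $O(\log\log n)$ times. Once $x>n^\epsilon$, each successful phase divides the number of edges by at least $n^{\epsilon/(5\gamma)}$, and $O(1)$ of them remove all edges. By a union bound, all of these $O(\log\log n)$ phases are successful with probability at least $1-n^{-c}$. Each takes $O(\log\log n)$ rounds.
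\end{proof}

\section{Splittable Graph Classes}\label{sec:classes}

It remains to verify that the classes of Proposition~\ref{prop:classes} satisfy Definition~\ref{def:split}. Recall that an \emph{induced minor} of a graph is obtained from it by deleting vertices and contracting edges.

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
The three classes are closed under taking induced subgraphs. Consider a member with $h\ge2$ vertices and maximum degree at most $D$, where $D\ge2$. It suffices to find a balanced separator of size $O(Dh^{1-\delta})$, where $\delta>0$ and the hidden constant depend only on the class. Such a bound is at most $D^kh^{1-1/k}$ for a large enough constant $k$.

\medskip\noindent(i) Korhonen and Lokshtanov~\cite[Theorem~1.1]{KL} prove that a graph $F$ excluding a fixed induced minor has a balanced separator of size $O(\sqrt{e(F)})$. In our case this is $O(\sqrt{Dh})$.

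As noted in \cite{KL}, chordal graphs exclude the $4$-cycle as an induced minor, and string graphs exclude the subdivided $K_5$. Likewise, intersection graphs of connected subgraphs of a $K_s$-minor-free graph exclude the subdivided $K_s$ (see also \cite{Lee}). Let $G_0$ be $K_s$-minor-free, where we may assume $s\ge4$. Its line graph is the intersection graph of its edges. For its $r$-th power, subdivide each edge of $G_0$ once, which creates no $K_s$ minor. Two original vertices are within distance $r$ in $G_0$ exactly when their $r$-balls in the subdivision intersect. Thus the excluded induced minor, and hence $k$, does not depend on $r$.

\medskip\noindent(ii) We may assume $d\ge2$. Consider $h$ balls in $\mathbb R^d$ such that no point lies in more than $p$ of them. Miller, Teng, Thurston and Vavasis~\cite{MTTV} prove that one can remove $O(p^{1/d}h^{1-1/d})$ balls so that each component of the intersection graph has at most $\frac{d+1}{d+2}h$ vertices. Balls through a common point form a clique, so we may take $p\le D+1$. Applying the theorem $O(d)$ times, each time to the largest component, gives a balanced separator of size $O(D^{1/d}h^{1-1/d})$.

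\medskip\noindent(iii) Gurski and Wanke~\cite{GW} prove that a graph of clique-width at most $w$ with no $K_{s,s}$ subgraph has treewidth at most $3w(s-1)-1$. We may take $s=\lfloor D\rfloor+1$. A graph of treewidth $\tau$ has a balanced separator of size at most $\tau+1$, which here is at most $3wD$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AP} B.~Awerbuch and D.~Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem{Balliu} A.~Balliu, S.~Brandt, M.~Fischer, R.~Latypov, Y.~Maus, D.~Olivetti, and J.~Uitto. Exponential speedup over locality in MPC with optimal memory. In \emph{DISC}, 2022.

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

\bibitem{BS} S.~Baswana and S.~Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. \emph{Random Struct. Algorithms}, 30(4), 2007.

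\bibitem{BDHK} S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi, and R.~M. Karp. Massively parallel symmetry breaking on sparse graphs: MIS and maximal matching. arXiv:1807.06701, 2018.

\bibitem{BHH} S.~Behnezhad, M.~Hajiaghayi, and D.~G. Harris. Exponentially faster massively parallel maximal matching. In \emph{FOCS}, 2019.

\bibitem{BFS} G.~E. Blelloch, J.~T. Fineman, and J.~Shun. Greedy sequential maximal independent set and matching are parallel on average. In \emph{SPAA}, 2012.

\bibitem{BC} \'E.~Bonnet and Y.~Chang. QPTAS for max weight independent set in graphs with strongly edge-sublinear separators. arXiv:2610.16025, 2026.

\bibitem{BFUtrees} S.~Brandt, M.~Fischer, and J.~Uitto. Breaking the linear-memory barrier in MPC: Fast MIS on trees with strongly sublinear memory. arXiv:1802.06748, 2018.

\bibitem{BFU} S.~Brandt, M.~Fischer, and J.~Uitto. Matching and MIS for uniformly sparse graphs in the low-memory MPC model. arXiv:1807.05374, 2018.

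\bibitem{CHK} K.~Censor-Hillel, E.~Haramaty, and Z.~Karnin. Optimal dynamic distributed MIS. In \emph{PODC}, 2016. arXiv:1507.04330.

\bibitem{CDP} A.~Czumaj, P.~Davies, and M.~Parter. Component stability in low-space massively parallel computation. In \emph{PODC}, 2021.

\bibitem{CLMMOS} A.~Czumaj, J.~{\L}\c{a}cki, A.~M\c{a}dry, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski. Round compression for parallel matching algorithms. In \emph{STOC}, 2018.

\bibitem{FHL} U.~Feige, M.~Hajiaghayi, and J.~R. Lee. Improved approximation algorithms for minimum weight vertex separators. \emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem{GGKMR} M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. In \emph{PODC}, 2018.

\bibitem{GG} M.~Ghaffari and C.~Grunau. Density-dependent graph orientation and coloring in scalable MPC. arXiv:2603.10639, 2026.

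\bibitem{GGJ} M.~Ghaffari, C.~Grunau, and C.~Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. In \emph{DISC}, 2020.

\bibitem{GKU} M.~Ghaffari, F.~Kuhn, and J.~Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. In \emph{FOCS}, 2019.

\bibitem{GU} M.~Ghaffari and J.~Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. In \emph{SODA}, 2019.

\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{GW} F.~Gurski and E.~Wanke. The tree-width of clique-width bounded graphs without $K_{n,n}$. In \emph{WG}, 2000.

\bibitem{HKNO} A.~Hassidim, J.~A. Kelner, H.~N. Nguyen, and K.~Onak. Local graph partitions for approximation and testing. In \emph{FOCS}, 2009.

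\bibitem{HT} J.~Holm and J.~T\v{e}tek. Massively parallel computation on embedded planar graphs. In \emph{SODA}, 2023.

\bibitem{II} A.~Israeli and A.~Itai. A fast and simple randomized parallel algorithm for maximal matching. \emph{Inf. Process. Lett.}, 22(2), 1986.

\bibitem{KSV} H.~Karloff, S.~Suri, and S.~Vassilvitskii. A model of computation for MapReduce. In \emph{SODA}, 2010.

\bibitem{KS} S.~Khoury and A.~Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215, 2026.

\bibitem{KL} T.~Korhonen and D.~Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. In \emph{SODA}, 2024. arXiv:2308.04795.

\bibitem{Lee} J.~R. Lee. Separators in region intersection graphs. In \emph{ITCS}, 2017.

\bibitem{LW} C.~Lenzen and R.~Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. In \emph{PODC}, 2010.

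\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9(3), 1980.

\bibitem{Luby} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem{MTTV} G.~L. Miller, S.-H. Teng, W.~Thurston, and S.~A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM}, 44(1), 1997.

\bibitem{Munaro} A.~Munaro. Clique-dependent strongly sublinear treewidth and strongly sublinear tree-independence number. arXiv:2609.24684, 2026.

\bibitem{Steele} J.~M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.}, 14(2), 1986.

\end{thebibliography}

\end{document}
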